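\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\delc}{\widehat{\partial}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\large\sc A short proof of the\\ subderivative-subdifferential duality formula}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
We derive Lassonde's duality formula, for every lower semicontinuous function
on a Banach space and every abstract subdifferential, from the definitions and
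one application of Ekeland's variational principle.

\section{Introduction}

Mihail Hamamdjiev, Milen Ivanov and Nadia Zlateva \cite[Section 3]{HIZ24}, as
they turn from directional derivatives to subgradients, observe:
{\small
\begin{quote}
Establishing relations between primal and dual differential notions is a
central thread in Analysis and in Variational Analysis.
\end{quote}
}

One such relation, which needs no regularity at all, is the duality formula of
Marc Lassonde \cite[Theorem 3]{Las16}. It says that the usual subderivatives of
a lower semicontinuous function and the support function of any of its
subdifferentials have the same directional upper limits. The proof in
\cite{Las16} combines two theorems, each resting on a variational argument of
its own: Treiman's theorem on tangent cones, and a subgradient estimate of
Jules and Lassonde. The sequels \cite{Las17,Las18} quote the formula from
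\cite{Las16}, and we know of no other proof.

This note proves the whole formula without either theorem. The directions in
the formula form a vector field whose trajectories are straight and do not move
apart. It is therefore enough to penalize the function along one segment and to
apply Ekeland's principle once. The point obtained gives both the primal and
the dual estimate. The lower bound of \cite{Las16} for radially accessible
functions also follows in a few lines.

\section{Subderivatives}

Throughout, $X$ is a real Banach space with dual $X^*$, and $f:X\to\xR$ is
lower semicontinuous (lsc) with $\dom f:=\{x: f(x)<\infty\}$ non-empty. We
write $B_\rho(A)$ for the set of points at distance at most $\rho$ from a set
or point $A$, and we agree that $\sup\emptyset=-\infty$.

The \textit{radial}, \textit{directional} and \textit{Clarke-Rockafellar
subderivatives} of $f$ at $x\in\dom f$ in the direction $w\in X$ are
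\begin{align*}
f^r(x;w)&:=\liminf_{t\searrow 0}\frac{f(x+tw)-f(x)}{t},\\
f^d(x;w)&:=\liminf_{t\searrow 0,\ w'\to w}\frac{f(x+tw')-f(x)}{t},\\
f^\uparrow(x;w)&:=\sup_{\delta>0}\
\limsup_{\substack{t\searrow 0\\ (a,f(a))\to(x,f(x))}}\
\inf_{w'\in B_\delta(w)}\frac{f(a+tw')-f(a)}{t}.
\end{align*}
Clearly $f^d\le f^r$ and $f^d\le f^\uparrow$.

In the opposite direction, the analytic form of Treiman's theorem
\cite{Tre83,Iof84} bounds $f^\uparrow$ by the values of $f^d$ at nearby points.
Correa, Gajardo and Thibault \cite{CGT09} deduce it from a multidirectional
mean value inequality. This is the first theorem quoted in the proof of
\cite{Las16}. We use neither it nor any multidirectional inequality.

\section{Subdifferentials}

The \textit{Moreau-Rockafellar} and \textit{Clarke subdifferentials} of $f$ at
$x\in\dom f$ are
\begin{align*}
\del_{MR}f(x)&:=\{x^*\in X^*: \la x^*,y-x\ra\le f(y)-f(x)\text{ for all }y\in X\},\\
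\del_Cf(x)&:=\{x^*\in X^*: \la x^*,w\ra\le f^\uparrow(x;w)\text{ for all }w\in X\}.
\end{align*}
Both are empty outside $\dom f$. As in \cite{Las16}, a
\textit{subdifferential} is an operator $\del$ such that
$\del_{MR}f\subset\del f\subset\del_Cf$ for all $f$ and such that the
\textit{Separation Principle} holds:

\medbreak
(SP) \textit{If $f$ and $\psi$ are lsc, $\psi$ is convex and Lipschitz near
$x\in\dom f$, and $x$ is a local minimizer of $f+\psi$, then
$0\in\delc f(x)+\del\psi(x)$.}
\medbreak

\noindent
Here $x^*\in\delc f(x)$ means that some net $(x_\nu,x_\nu^*)$ with
$x_\nu^*\in\del f(x_\nu)$ satisfies
\begin{equation}\label{net}
(x_\nu,f(x_\nu))\to(x,f(x)),\qquad x_\nu^*\xrightarrow{w^*}x^*,\qquad
\limsup_\nu\,\la x_\nu^*,x_\nu-x\ra\le 0.
\end{equation}
We put $f^\del(x;w):=\sup\{\la x^*,w\ra: x^*\in\del f(x)\}$. The inclusion
$\del f\subset\del_Cf$ gives $f^\del\le f^\uparrow$. In particular, if $\psi$
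is convex and Lipschitz on $X$, the monotonicity of its difference quotients
yields
\begin{equation}\label{cvx}
\la y^*,w\ra\le\psi^\uparrow(x;w)\le\frac{\psi(x+\tau w)-\psi(x)}{\tau}
\qquad (y^*\in\del\psi(x),\ \tau>0).
\end{equation}

Jules and Lassonde \cite{JL13,JL14} bound $f^r$ by subgradients at nearby
points. This is the second theorem quoted in the proof of \cite{Las16}, and we
do not use it either.

\section{The duality formula}

For $\xb,v\in X$ and $\eps>0$, the drop
$$D(\xb,v,\eps):=\{\xb+tv': 0<t<\eps,\ \|v'-v\|<\eps\}$$
is a union of open balls, hence open. The upper limit at $\xb$, from the
direction $v$, of a function $g$ defined on $\dom f$ is
$$\limsup_{x\to_v\xb}g(x):=\inf_{\eps>0}\ \sup\{g(x): x\in D(\xb,v,\eps)\cap\dom f\}.$$

\begin{theorem}[Duality formula {\cite[Theorem 3]{Las16}}]\label{formula}
Let $X$ be a Banach space, $\del$ a subdifferential, $f:X\to\xR$ a lsc
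function, and $f'$ any function on $\dom f\times X$ with
$f^d\le f'\le f^\uparrow$. For all $\xb\in\dom f$, $u,v\in X$ and $\alpha\ge0$,
\begin{subequations}
\begin{align}
\limsup_{x\to_v\xb}f^r(x;u+\alpha(\xb-x))
&=\limsup_{x\to_v\xb}f'(x;u+\alpha(\xb-x))\label{fa}\\
&=\limsup_{x\to_v\xb}f^\del(x;u+\alpha(\xb-x)).\label{fb}
\end{align}
\end{subequations}
\end{theorem}

The only result we quote is Ekeland's principle \cite{Eke74}, in the following
form.

\smallbreak
\textit{Variational Principle.} Let $g$ be lsc and bounded below on a closed
set $C\subset X$, and finite at $a\in C$. For each $\eps>0$, some $x\in C$ with
$g(x)\le g(a)$ minimizes $g+\eps\|\cdot-x\|$ over $C$.
\smallbreak

With the data of the theorem, put $h(x):=u+\alpha(\xb-x)$. For $U\subset X$ and
$\bullet\in\{r,d,\uparrow,\del\}$, put
$$S^\bullet(U):=\sup\{f^\bullet(x;h(x)): x\in U\cap\dom f\}.$$

\begin{lemma}[Mean value inequality along $h$]\label{mvi}
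Let $a\in\dom f$, $\lambda\in\R$ and $t>0$ satisfy $\alpha t\le1$ and
\begin{equation}\label{rise}
f(a+th(a))>f(a)+\lambda t.
\end{equation}
Then, for every open set $U$ containing the segment $[a,a+th(a)]$,
$$\min\{S^d(U),S^\del(U)\}\ge\lambda-\alpha t|\lambda|.$$
\end{lemma}

\begin{proof}
\textit{First step: a local minimizer.}
Write $p_s:=a+sh(a)$. Since $f$ is lsc and the segment is compact, there is
$\rho>0$ such that $C:=B_\rho([p_0,p_t])$ lies in $U$, $f$ is bounded below on
$C$, and
\begin{equation}\label{endball}
f>f(a)+\lambda t\quad\text{on }B_\rho(p_t).
\end{equation}
Fix $k>0$ with $k\rho>f(a)-\inf_Cf+|\lambda|t$, and set
$$\varphi(y):=\min_{0\le s\le t}\big(k\|y-p_s\|-\lambda s\big).$$
This function is $k$-Lipschitz, and $\varphi(a)\le0$. It is convex because the
expression minimized is convex in $(y,s)$.

Let $\eps>0$. The Variational Principle, applied to $f+\varphi$ on $C$, gives
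$x\in C$ with $f(x)+\varphi(x)\le f(a)$ which minimizes $f+\psi$ over $C$,
where $\psi:=\varphi+\eps\|\cdot-x\|$. If $s$ attains the minimum defining
$\varphi(x)$, then
$$f(x)+k\|x-p_s\|\le f(a)+\lambda s.$$
Thus $x\in\dom f$, and $\|x-p_s\|<\rho$ by the choice of $k$. So $x$ is interior
to $C$ and is a local minimizer of $f+\psi$. Moreover $s<t$, since $s=t$ would
contradict \eqref{endball}.

\medbreak
\textit{Second step: a move in the direction $h(x)$.}
Put $\tau:=t-s>0$ and $\sigma:=s+\tau(1-\alpha s)\in[s,t]$. From
$h(x)=(1-\alpha s)h(a)-\alpha(x-p_s)$ we get
\begin{equation}\label{contract}
x+\tau h(x)-p_\sigma=(1-\alpha\tau)(x-p_s).
\end{equation}
As $0\le\alpha\tau\le1$, it follows that
$$\varphi(x+\tau h(x))\le k\|x-p_s\|-\lambda\sigma
=\varphi(x)-\tau\lambda(1-\alpha s).$$
Hence, with $M:=\sup_C\|h\|$, which is finite and independent of $\eps$,
\begin{equation}\label{slope}
q:=\frac{\psi(x)-\psi(x+\tau h(x))}{\tau}\ge\lambda-\alpha t|\lambda|-\eps M.
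\end{equation}

\medbreak
\textit{Third step: the two estimates.}
For $\theta>0$ small and $w$ near $h(x)$, local minimality and the convexity of
$\psi$ give
$$\frac{f(x+\theta w)-f(x)}{\theta}\ge\frac{\psi(x)-\psi(x+\theta w)}{\theta}
\ge\frac{\psi(x)-\psi(x+\tau w)}{\tau}.$$
Therefore $S^d(U)\ge f^d(x;h(x))\ge q$.

By (SP) there is $x^*\in\delc f(x)$ with $-x^*\in\del\psi(x)$, and
$\la x^*,h(x)\ra\ge q$ by \eqref{cvx}. Take a net as in \eqref{net}. Eventually
$x_\nu\in U\cap\dom f$, and $h(x_\nu)=h(x)-\alpha(x_\nu-x)$ with $\alpha\ge0$, so
$$S^\del(U)\ge\liminf_\nu\big(\la x_\nu^*,h(x)\ra-\alpha\la x_\nu^*,x_\nu-x\ra\big)
\ge\la x^*,h(x)\ra\ge q.$$
Since $\eps$ is arbitrary in \eqref{slope}, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{formula}]
Let $U$ be open, let $z\in U\cap\dom f$, and let $\lambda$ be a real number
smaller than $f^r(z;h(z))$ or smaller than $f^\uparrow(z;h(z))$. Then
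\eqref{rise} holds for pairs $(a,t)$, with $a\in\dom f$ and $t>0$, arbitrarily
close to $(z,0)$. In the first case, take $a=z$. In the second, take $w'=h(a)$
in the definition of $f^\uparrow$; this is allowed because, for each
$\delta>0$, $h(a)\in B_\delta(h(z))$ when $a$ is near $z$.

Once $(a,t)$ is close enough to $(z,0)$, we have $\alpha t\le1$ and
$[a,a+th(a)]\subset U$. Applying Lemma \ref{mvi} and letting $t\to0$, we get
$\lambda\le\min\{S^d(U),S^\del(U)\}$. This proves the second and fourth
inequalities in
\begin{equation}\label{cycle}
S^d(U)\le S^r(U)\le S^\del(U)\le S^\uparrow(U)\le S^d(U).
\end{equation}
The other two come from $f^d\le f^r$ and $f^\del\le f^\uparrow$. So the four
suprema are equal. The corresponding supremum for $f'$ has the same value,
because $f^d\le f'\le f^\uparrow$. Take $U=D(\xb,v,\eps)$ and pass to the
infimum over $\eps>0$.
\end{proof}

\begin{remark}
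(a) By \eqref{cycle}, the suprema agree on every open set, before any limit is
taken. This is why no computation with drops is needed. For $v=0$ and
$\alpha=0$, equality \eqref{fa} goes back to Borwein and Str\'ojwas
\cite{BS89}.

\smallbreak
(b) Lemma \ref{mvi} is a variant of Zagrodny's approximate mean value theorem
\cite{Zag88}. Penalizing the distance to a segment and then applying Ekeland's
principle is the established method for such results; see Thibault
\cite{Thi95}, Aussel, Corvellec and Lassonde \cite{ACL95}, and \cite{JL14}.
Carrying the slope $\lambda$ by an extra real variable is an idea of
\cite{ACL99}, and Hamamdjiev and Ivanov \cite{HI18} use a Lipschitz auxiliary
function of the same kind as $\varphi$. The treatment of the term
$\alpha\la x_\nu^*,x_\nu-x\ra$ follows \cite{Las16}. What this note adds is the
observation that, by \eqref{contract}, one penalty and one minimizer settle
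both non-trivial inequalities of \eqref{cycle}.

\smallbreak
(c) The two theorems quoted in \cite{Las16} give more than the formula needs.
Treiman's theorem controls a whole ball of directions, while only the direction
$h(x)$ matters here. The estimate of \cite{JL14} produces a sequence of
subgradients with controlled convergence to a prescribed point. Its proof uses
a Hahn-Banach functional, a sequence of penalized problems and the convex sum
rule, whereas here the minimizer may lie anywhere near the segment and one
constant $k$ suffices. The recent approach of \cite{HIZ24} to mean value
inequalities also has two stages: a primal inequality obtained from the
Bishop-Phelps lemma, and a second variational argument to reach subgradients.
\end{remark}

\section{The lower bound under radial accessibility}

Define $f^r_+$ like $f^r$, with an upper limit in place of the lower limit.
Following \cite{Las16}, call $f$ \textit{radially accessible} at
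$\xb\in\dom f$ from $u$ if $f(\xb+\theta_nu)\to f(\xb)$ for some sequence
$\theta_n\searrow0$. In \cite{Las16} the next theorem is obtained from the
duality formula and a stability property of $f^r_+$. It is also a direct
consequence of Lemma \ref{mvi}.

\begin{theorem}[Lower bound {\cite[Theorem 8]{Las16}}]
If the lsc function $f$ is radially accessible at $\xb\in\dom f$ from
$u\in X$, then, for every subdifferential $\del$,
$$f^r_+(\xb;u)\le\inf_{\alpha\ge0}\ \limsup_{x\to_u\xb}f^\del(x;u+\alpha(\xb-x)).$$
\end{theorem}

\begin{proof}
Fix $\alpha\ge0$, $\eps>0$ and a real number $\lambda<f^r_+(\xb;u)$. There are
arbitrarily small $t\in{]0,\eps[}$ with $\alpha t\le1$ and
$f(\xb+tu)>f(\xb)+\lambda t$. Fix one, and let $a_n:=\xb+\theta_nu$ with
$\theta_n$ as above. Then $f(a_n)\to f(\xb)$ and
$$a_n+th(a_n)=\xb+\big(\theta_n+t(1-\alpha\theta_n)\big)u\to\xb+tu.$$
For large $n$, the segment $[a_n,a_n+th(a_n)]$ thus lies in $D(\xb,u,\eps)$,
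and $a=a_n$ satisfies \eqref{rise} by lower semicontinuity. Lemma \ref{mvi}
gives $S^\del(D(\xb,u,\eps))\ge\lambda-\alpha t|\lambda|$. Let $t\to0$, then
let $\lambda\nearrow f^r_+(\xb;u)$, and take the infimum over $\eps$ and
$\alpha$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{ACL95} D. Aussel, J.-N. Corvellec, and M. Lassonde.
Mean value property and subdifferential criteria for lower semicontinuous
functions. \emph{Trans. Amer. Math. Soc.}, 347:4147--4161, 1995.

\bibitem{ACL99} D. Aussel, J.-N. Corvellec, and M. Lassonde.
Nonsmooth constrained optimization and multidirectional mean value
inequalities. \emph{SIAM J. Optim.}, 9:690--706, 1999.

\bibitem{BS89} J. M. Borwein and H. M. Str\'ojwas.
The hypertangent cone. \emph{Nonlinear Anal.}, 13:125--144, 1989.

\bibitem{CGT09} R. Correa, P. Gajardo, and L. Thibault.
Links between directional derivatives through multidirectional mean value
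inequalities. \emph{Math. Program.}, 116:57--77, 2009.

\bibitem{Eke74} I. Ekeland.
On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem{HI18} M. Hamamdjiev and M. Ivanov.
New multidirectional mean value inequality.
\emph{J. Convex Anal.}, 25:1279--1290, 2018.

\bibitem{HIZ24} M. Hamamdjiev, M. Ivanov, and N. Zlateva.
A primal approach to the Clarke-Ledyaev inequality. arXiv:2412.15640, 2024.

\bibitem{Iof84} A. D. Ioffe.
Approximate subdifferentials and applications. I. The finite-dimensional
theory. \emph{Trans. Amer. Math. Soc.}, 281:389--416, 1984.

\bibitem{JL13} F. Jules and M. Lassonde.
Subdifferential estimate of the directional derivative, optimality criterion
and separation principles. \emph{Optimization}, 62:1267--1288, 2013.

\bibitem{JL14} F. Jules and M. Lassonde.
Subdifferential test for optimality.
\emph{J. Global Optim.}, 59:101--106, 2014. arXiv:1212.0532.

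\bibitem{Las16} M. Lassonde.
Subderivative-subdifferential duality formula. arXiv:1611.04045, 2016.

\bibitem{Las17} M. Lassonde.
Upper semismooth functions and the subdifferential determination property.
arXiv:1703.03069, 2017.

\bibitem{Las18} M. Lassonde.
Links between functions and subdifferentials. arXiv:1802.06303, 2018.

\bibitem{Thi95} L. Thibault.
A note on the Zagrodny mean value theorem.
\emph{Optimization}, 35:127--130, 1995.

\bibitem{Tre83} J. S. Treiman.
Characterization of Clarke's tangent and normal cones in finite and infinite
dimensions. \emph{Nonlinear Anal.}, 7:771--783, 1983.

\bibitem{Zag88} D. Zagrodny.
Approximate mean value theorem for upper subderivatives.
\emph{Nonlinear Anal.}, 12:1413--1428, 1988.

\end{thebibliography}
}
\end{document}
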